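\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\sB{\mathsf{B}}
\def\sV{\mathsf{V}}
\def\Var{\mathsf{Var}}
\def\Poi{\mathsf{Poi}}
\def\Bin{\mathsf{Bin}}

\begin{document}
\title{The Bias--Variance Trade-off in Estimating Entropy and Power Sums of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the worst case bias of an entropy estimator can be if its worst case variance is at most $V$, given $n$ samples from a distribution on $S$ symbols. Put $W=n^2V/\min\{S,n\}$. We show that the answer is
\[
(\beta+o(1))\,\frac{S}{4n\ln W},
\]
where $\beta$ is a constant from approximation theory. This holds when $V$ is at least twice the worst case variance of the Maximum Likelihood Estimator (MLE), $1\ll W\le\min\{S,n\}$, and $S\ll n\ln W$. The lower bound covers all estimators. We prove the corresponding result for the power sums $\sum_i p_i^\alpha$, $0<\alpha<1$.

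It follows that the two terms of the minimax rate $S^2/(n\ln n)^2+(\ln S)^2/n$ cannot be the squared bias and the variance of one estimator when $S/\ln S\ll n\le S^{1+o(1)}$. Under the variance bound $(\ln n)^2/n$ satisfied by the MLE, the bias can vanish if and only if $S\ll n\ln\ln n$. For power sums with $\alpha\le1/2$ and $n\ge S\to\infty$, the order of the bias of the MLE cannot be lowered while its variance bound is kept up to a constant.

We also find the limit of symbol-by-symbol smoothing for entropy. For $n^{1/3}\le S\ll n\ln\ln n$, the least worst case bias of a sum of nonnegative functions of the individual counts is $(\beta+o(1))S/(8n\ln\ln n)$. It is attained by adding vanishing, count-dependent pseudo-counts in the MLE, without renormalizing.
\end{abstract}

\section{Introduction}

Information measures often have to be estimated from samples that are not much larger than the alphabet. Two standard examples are the Shannon entropy and the power sum,
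\begin{equation}
H(P)\triangleq\sum_{i=1}^S-p_i\ln p_i,\qquad F_\alpha(P)\triangleq\sum_{i=1}^Sp_i^\alpha .
\end{equation}
The usual estimator is the MLE, which evaluates the functional at the empirical distribution $P_n$ of $n$ i.i.d.\ samples. Jiao, Venkat, Han, and Weissman~\cite{JVHW} determined its worst case risk. For entropy, building on Antos and Kontoyiannis~\cite{AK} and Paninski~\cite{Pan03}, they give the two bounds
\begin{equation}\label{eq:mle}
|\bE_PH(P_n)-H(P)|\le\ln\Big(1+\frac{S-1}{n}\Big),\qquad
\Var_P(H(P_n))\le\frac{(\ln n)^2}{n}\wedge\frac{2(\ln S+3)^2}{n}.
\end{equation}
Thus the MLE fluctuates very little on every alphabet, and it is the bias that forces $n\gg S$. They also show that Dirichlet smoothing, in its plug-in or its Bayes form, does not remove this requirement.

Other estimators do remove it. Paninski~\cite{Pan04} proved that $o(S)$ samples can suffice, and Valiant and Valiant~\cite{VV} located the threshold at $S/\ln S$. Jiao \emph{et al.}~\cite{JVHW15} and Wu and Yang~\cite{WY} showed that for $n\gtrsim S/\ln S$ the minimax squared error is of order
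\begin{equation}\label{eq:minimax}
\frac{S^2}{(n\ln n)^2}+\frac{(\ln S)^2}{n}.
\end{equation}
Comparing \eqref{eq:minimax} with \eqref{eq:mle} suggests that the bias of the MLE has been divided by $\ln n$ at no cost in variance. The proofs do not give this. Their variance bounds contain a further term of order $S/n^{2-\epsilon}$, which is absorbed by the squared bias. Polynomial losses also appear in the sensitivity bound of Acharya \emph{et al.}~\cite{AKSZ} and in the instance-wise guarantees of Hao and Orlitsky~\cite{HO}. A lower bound on the total risk cannot decide whether such losses are necessary. Paninski~\cite{Pan03} designed estimators by balancing upper bounds on bias and variance, but to our knowledge the optimal trade-off was not known, even in order.

This paper determines that trade-off with its leading constant, in the asymptotic regime of Corollary~\ref{cor:frontier}, for $H$ and for $F_\alpha$ with $0<\alpha<1$. The polynomial loss turns out to be necessary. If the variance bound in \eqref{eq:mle} is kept and $n\asymp S$, then the bias bound in \eqref{eq:mle} can be improved by a factor of order $\ln\ln n$ and no more. In this regime a factor of order $\ln n$ requires variance $n^{-1+\Omega(1)}$.

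Our second contribution concerns the two properties on which the analysis in~\cite{JVHW} rests, bounded differences and positivity. For each we find the best entropy estimator that has it, to first order in the bias. In particular, the negative result on Dirichlet smoothing does not extend to all rules that smooth each count separately. Such rules, which need not return a probability vector, can gain a factor of order $\ln\ln n$ and no more. Plug-in rules that use all counts jointly lie outside this class and can reach $S/\ln S$~\cite{ADOS}.

Several ingredients come from earlier work. Information inequalities were used to prove bias--variance trade-offs in other models by Low~\cite{Low} and by Derumigny and Schmidt-Hieber~\cite{DSH}. Priors dual to a best approximation problem go back to Lepski, Nemirovski, and Spokoiny~\cite{LNS}. They were used by Cai and Low~\cite{CL}, who obtained Bernstein's constant in a Gaussian problem, and in \cite{JVHW15,WY}. Polyanskiy and Wu~\cite{PW} related additive estimators to $\chi^2$-divergences between mixtures. The contour integral in our upper bound is that of analytic depoissonization~\cite{JS}. The step that lets us constrain the variance of an arbitrary estimator separately from its bias is a Poincar\'e inequality for the prior.

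Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:ideas} explains the method. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. The appendices list the classical facts we use and prove the lemmas.

\section{Preliminaries}\label{sec:prelim}

We observe i.i.d.\ samples $Z_1,\dots,Z_n$ from $P\in\mathcal M_S$, the set of distributions on $\{1,\dots,S\}$. The size $S\ge2$ is known, and $X_i$ is the count of symbol $i$. To treat both functionals together, fix $\alpha\in(0,1]$ and put
\begin{equation}
f(x)\triangleq\begin{cases}x^\alpha&0<\alpha<1\\-x\ln x&\alpha=1,\end{cases}\qquad F(P)\triangleq\sum_{i=1}^Sf(p_i).
\end{equation}
So $\alpha=1$ always means entropy. In both cases, for every $c>0$,
\begin{equation}\label{eq:scale}
f(cx)-c^\alpha f(x)\ \text{ is a constant multiple of }x .
\end{equation}
For an estimator $T=T(Z_1,\dots,Z_n)$ define
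\begin{equation}
\sB(T)\triangleq\sup_{P\in\mathcal M_S}|\bE_PT-F(P)|,\quad
\sV(T)\triangleq\sup_{P\in\mathcal M_S}\Var_P(T),\quad
B^*(V)\triangleq\inf\{\sB(T):\sV(T)\le V\}.
\end{equation}
Randomization does not lower $B^*(V)$, since averaging it out keeps the bias and does not increase the variance.

Let $\cE_s$ be the set of even entire functions $h$, real on $\bR$, such that $|h(w)|\le C(1+|w|)^Ce^{s|\mathrm{Im}\,w|}$ for some $C$. Define
\begin{equation}
\psi(v)\triangleq f(v^2),\qquad\beta=\beta_\alpha\triangleq\inf_{h\in\cE_1}\|\psi-h\|_\infty,
\end{equation}
with the supremum norm over $\bR$. Lemma~\ref{lem:beta} shows that $0<\beta<\infty$. For $\alpha=1/2$ this is Bernstein's constant for $|v|$.

\emph{Notation:} $a\wedge b$ and $a\vee b$ are the minimum and the maximum. We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants $C,c$ may change between occurrences. They may depend on $\alpha$ and on other fixed parameters, but not on $S$, $n$, or $T$. The Poisson weights are $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$.

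\section{Main results}\label{sec:main}

\subsection{Estimators with a given variance}

In Theorems~\ref{thm:upper} and~\ref{thm:lower}, the triple $(S,n,V)$ runs through any sequence with
\begin{equation}\label{eq:W}
W\triangleq\frac{n^{2\alpha}V}{S\wedge n}\to\infty,\qquad W\le S\wedge n .
\end{equation}
For $S\le n$ the second condition reads $V\le S^2/n^{2\alpha}$, which is the order of the squared bias of the MLE.

\begin{theorem}[Upper bounds]\label{thm:upper}
Under \eqref{eq:W} there are estimators $T$ with
\begin{equation}
\sB(T)\le\frac{(\beta+o(1))S}{(4n\ln W)^\alpha},\qquad\sup_{P\in\mathcal M_S}\Var_P\big(T-F(P_n)\big)=o(V).
\end{equation}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Under \eqref{eq:W},
\begin{equation}
B^*(V)\gtrsim\frac{S\wedge(n\ln W)}{(n\ln W)^\alpha}.
\end{equation}
If also $S\ll n\ln W$, then $B^*(V)\ge(\beta-o(1))S/(4n\ln W)^\alpha$.
\end{theorem}

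The two theorems and the triangle inequality for standard deviations give the trade-off.

\begin{corollary}\label{cor:frontier}
If \eqref{eq:W} holds, $S\ll n\ln W$, and $V\ge2\sV(F(P_n))$, then
\begin{equation}
B^*(V)=(\beta+o(1))\,\frac{S}{(4n\ln W)^\alpha}.
\end{equation}
\end{corollary}

The next two corollaries say how far the bounds of~\cite{JVHW} can be improved.

\begin{corollary}[Entropy]\label{cor:entropy}
Let $F=H$.
\begin{enumerate}
\item Fix $A\ge2$ and let $n\to\infty$. Estimators with $\sV(T)\le(\ln n)^A/n$ and $\sB(T)\to0$ exist if and only if $S\ll n\ln\ln n$.
\item Let $S\to\infty$ and $S/\ln S\ll n\le S^2$. Estimators with both $\sB(T)\lesssim S/(n\ln n)$ and $\sV(T)\lesssim(\ln S)^2/n$ exist if and only if $\liminf\ln n/\ln S>1$.
\end{enumerate}
\end{corollary}

For $0<\alpha\le1/2$, the MLE has bias $O(S/n^\alpha)$ and variance $O(S/n^{2\alpha})$ \cite[Thm.~1]{JVHW}. Here no gain in order is possible.

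\begin{corollary}[Power sums]\label{cor:power}
Let $0<\alpha\le1/2$ and $A>0$. There are $c,S_0>0$ such that, for $n\ge S\ge S_0$, every estimator with $\sV(T)\le AS/n^{2\alpha}$ has $\sB(T)\ge cS/n^\alpha$.
\end{corollary}

\subsection{Entropy estimators with bounded differences}

The \emph{sensitivity} of $T$ is the largest change in $T$ that can result from altering one sample. The MLE of entropy has sensitivity at most $(1+\ln n)/n$.

\begin{theorem}\label{thm:sens}
Let $F=H$, $n\to\infty$, and $2\ln n\le M\le\sqrt{S\wedge n}$. Let $B_M$ be the infimum of $\sB(T)$ over estimators of sensitivity at most $M/n$. Then $B_M\gtrsim1\wedge\frac{S}{n\ln M}$. If $S\ll n\ln M$, then
\begin{equation}
B_M=(\beta+o(1))\,\frac{S}{8n\ln M}.
\end{equation}
\end{theorem}

\subsection{Smoothing techniques applied to entropy estimation}

Call an estimator \emph{positive} if $T=\sum_ig_i(X_i)$ for nonnegative functions $g_i$, which may depend on $S$ and $n$. This includes every plug-in rule $\sum_if(\hat p_i)$ in which $\hat p_i\in[0,1]$ depends on the data only through $X_i$. It also includes all four entropy estimators analyzed in~\cite{JVHW}: the MLE, the Miller--Madow estimator, the Dirichlet smoothed plug-in estimator, and the Bayes estimator under a Dirichlet prior. The last is the posterior mean of $\sum_if(p_i)$, and the posterior law of $p_i$ depends only on $X_i$.

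\begin{theorem}\label{thm:smooth}
Let $F=H$, $n\to\infty$, and $S\ge n^{1/3}$.
\begin{enumerate}
\item There are pseudo-counts $a_0,\dots,a_n$, depending only on $n$, with $0\le j+a_j\le n$ and $\max_j|a_j|\to0$, such that
\begin{equation}\label{eq:pseudo}
T=\sum_{i=1}^Sf\Big(\frac{X_i+a_{X_i}}{n}\Big)\quad\text{satisfies}\quad
\sB(T)\le\frac{(\beta+o(1))S}{8n\ln\ln n},\qquad\sV(T)\le\frac{(1+o(1))(\ln n)^2}{4n}.
\end{equation}
\item Every positive estimator has $\sB(T)\gtrsim1\wedge\frac{S}{n\ln\ln n}$. If $S\ll n\ln\ln n$, every positive estimator has $\sB(T)\ge(\beta-o(1))S/(8n\ln\ln n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:smooth}
For $n\to\infty$ and $2\le S\lesssim n\ln\ln n$,
\begin{equation}
\inf_{T\ \mathrm{positive}}\ \sup_{P\in\mathcal M_S}\bE_P(T-H(P))^2\asymp\frac{S^2}{(n\ln\ln n)^2}+\frac{(\ln S)^2}{n}.
\end{equation}
\end{corollary}

Table~\ref{tab} collects the results on entropy.

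\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Estimators & Least worst case bias & Source\\ \hline
MLE & order $S/n$, for $S\ll n$ & \cite{JVHW}\\ \hline
Positive & $\beta S/(8n\ln\ln n)$ & Theorem~\ref{thm:smooth}\\ \hline
Sensitivity at most $M/n$ & $\beta S/(8n\ln M)$ & Theorem~\ref{thm:sens}\\ \hline
Variance at most $W(S\wedge n)/n^2$ & $\beta S/(4n\ln W)$ & Corollary~\ref{cor:frontier}\\ \hline
\end{tabular}
\caption{Entropy estimation. The last three rows hold up to $1+o(1)$ under the hypotheses of the cited statements.}
\label{tab}
\end{table}

\section{Fundamental ideas of our analysis}\label{sec:ideas}

\subsection{Variance}

Our estimators add a bounded correction $u$ to each term of the MLE:
\begin{equation}\label{eq:Tu}
T_u\triangleq F(P_n)+n^{-\alpha}\sum_{i=1}^Su(X_i).
\end{equation}
The function $u$ need not be monotone, so negative association of the counts does not bound the variance. We use the following inequality instead.

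\begin{lemma}\label{lem:var}
For every bounded $u$ and every $P\in\mathcal M_S$,
\begin{equation}
\Var\Big(\sum_iu(X_i)\Big)\le2\sum_i\Var(u(X_i))\le8\|u\|_\infty^2(S\wedge n).
\end{equation}
\end{lemma}

\subsection{Bias}

The following picture guides the proofs. In the variable $v=\sqrt{np}$, Poisson sampling damps the frequency $\sigma$ by about $e^{-\sigma^2/8}$. A correction of size $U$ can therefore restore the frequencies of $\psi$ up to $\sigma^2\approx8\ln U$. The rest leaves a bias of $\beta(n\sigma^2)^{-\alpha}$ per symbol. A variance budget allows $U\approx\sqrt W$, and a sensitivity budget allows $U\approx M$. Positivity allows $U\approx\ln n$ for entropy, because a symbol seen once contributes $(\ln n)/n$ to the MLE. This is the origin of $\ln\ln n$.

We need two facts about $\beta$. The limit relation in the second is of a classical type due to Bernstein (see~\cite{Timan}). We prove it because we also need the sign of $h(0)$.

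\begin{lemma}\label{lem:beta}
We have $0<\beta<\infty$. For every $\delta\in(0,1)$ the following hold.
\begin{enumerate}
\item There is a real even Schwartz function $\phi$, whose Fourier transform vanishes on $[-1,1]$, with $\int_0^\infty|\phi|=1$ and $\int_0^\infty\psi\phi\ge(1-\delta)\beta$.
\item If $\alpha=1$, there is $h\in\cE_1$ with $h(0)\ge0$ and $\|\psi-h\|_\infty\le(1+\delta)\beta$. Moreover $\beta_1=\lim_L4L^2E_L$, where $E_L$ is the error of best uniform approximation of $f$ on $[0,1]$ by polynomials of degree $L$.
\end{enumerate}
\end{lemma}

\subsection{Lower bounds}

The usual argument builds two priors whose samples are indistinguishable. That is not enough here. We must prove a bias larger than the minimax error, so our priors can be told apart.

We join the two priors by a path of product priors and apply the Cram\'er--Rao inequality along it. This requires the variance of $T$ under the mixture, which includes the variance of $\bE_PT$ under the prior. Bounding that term by the squared bias would lose the result. Instead, a second use of the Cram\'er--Rao inequality bounds the gradient of $\bE_PT$ in the variables $v_i$ by $O(\sqrt V)$. A very small uniform component in the prior gives a Poincar\'e inequality, which turns this into a variance bound that does not grow with $S$.

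\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{Bounding the bias}

The first lemma builds the correction in the Poisson model, and the second transfers it to a fixed sample size.

\begin{lemma}\label{lem:u}
Fix $\delta\in(0,1)$ and $h\in\cE_1$ with $\|\psi-h\|_\infty<\infty$. For every $\sigma\ge1$ there is $u:\{0,1,\dots\}\to\bR$ with $u(0)=\sigma^{-2\alpha}h(0)$, $\|u\|_\infty\le Ce^{(1+\delta)\sigma^2/8}$, and
\begin{equation}
\varepsilon(u)\triangleq\sup_{\lambda\ge0}\big|\bE(f+u)(\Poi(\lambda))-f(\lambda)\big|\le\sigma^{-2\alpha}\|\psi-h\|_\infty .
\end{equation}
The constant $C$ does not depend on $\sigma$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
For $n\ge2$ and bounded $u$, we have $\sB(T_u)\le n^{-\alpha}\big(S\varepsilon(u)+2\|u\|_\infty+2\big)$.
\end{lemma}

Choose $h\in\cE_1$ with $\|\psi-h\|_\infty\le(1+\delta)\beta$, and with $h(0)\ge0$ if $\alpha=1$. Apply Lemma~\ref{lem:u} with $\sigma^2=4\ln W/(1+2\delta)$. For fixed $\delta$ this gives $\|u\|_\infty=o(\sqrt W)$ as $W\to\infty$. Letting $\delta\to0$ slowly enough, we obtain functions $u_W$ with
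\begin{equation}\label{eq:uW}
\|u_W\|_\infty=o(\sqrt W),\qquad\varepsilon(u_W)\le\frac{\beta+o(1)}{(4\ln W)^\alpha},\qquad u_W(0)\ge0\ \text{ if }\alpha=1 .
\end{equation}
If $W\le S$, then $\sqrt W=o(S/\ln W)$, so Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:biasW}
\sB(T_{u_W})\le\frac{(\beta+o(1))S}{(4n\ln W)^\alpha}.
\end{equation}

\subsection{Bounding the variance and the sensitivity}

By Lemma~\ref{lem:var} and \eqref{eq:uW}, the variance of $T_{u_W}-F(P_n)$ is $o(W(S\wedge n)n^{-2\alpha})=o(V)$, uniformly in $P$. With \eqref{eq:biasW}, this proves Theorem~\ref{thm:upper}.

Now let $\alpha=1$. By concavity, all increments $f(\frac{j+1}n)-f(\frac jn)$, $0\le j<n$, lie in $[-1/n,(\ln n)/n]$. Altering one sample raises one count and lowers another. Hence the sensitivity of $T_u$ is at most
\begin{equation}\label{eq:sens}
(1+\ln n+4\|u\|_\infty)/n .
\end{equation}
For $u=u_W$ with $W=M^2$ and $M\ge2\ln n$, this is eventually at most $M/n$. So \eqref{eq:biasW} gives the upper bound in Theorem~\ref{thm:sens}.

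\subsection{Constructing the pseudo-counts}

Let $\alpha=1$, $W=(\ln n)^2$, and $U=\|u_W\|_\infty=o(\ln n)$. Put $u(j)=u_W(j)$ for $j\le n^{3/4}$, and $u(j)=0$ otherwise. At most $n^{1/4}$ counts exceed $n^{3/4}$, so $|T_u-T_{u_W}|\le Un^{-3/4}$. This is $o(S/(n\ln\ln n))$ because $S\ge n^{1/3}$. Thus $T_u$ satisfies the bias bound in \eqref{eq:pseudo}. The variance bound follows from \eqref{eq:sens} and (A1) of Appendix~\ref{app:aux}.

It remains to write $T_u$ as a plug-in rule. For large $n$ we have $f'\ge\frac15\ln n$ on $(0,2n^{-1/4}]$ and $5U/\ln n\le1$. By the intermediate value theorem, each $j\le n^{3/4}$ has an $a_j$ with
\begin{equation}
f\Big(\frac{j+a_j}{n}\Big)=f\Big(\frac jn\Big)+\frac{u(j)}n,\qquad|a_j|\le\frac{5U}{\ln n}.
\end{equation}
For $j=0$ we use $u(0)\ge0$ and obtain $a_0\ge0$. For $j>n^{3/4}$ set $a_j=0$. This proves part 1 of Theorem~\ref{thm:smooth}.

\section{Proofs of the lower bounds}\label{sec:lower}

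\subsection{The priors}

Fix $\delta\in(0,1/200)$ throughout this section.

\begin{lemma}\label{lem:prior}
There is $K\ge1$ such that, for all large $\sigma$ and $R=e^{\delta\sigma^2}$, there are probability densities $\mu_0,\mu_1$ on $[0,R]$ with the following properties. For $t\in[0,1]$ put $\mu_t=(1-t)\mu_0+t\mu_1$ and $m_t(j)=\int\pi_j(v^2)\mu_t(v)\,dv$. Then
\begin{enumerate}
\item[(i)] $\mu_t\ge R^{-6}$ on $[0,R]$;
\item[(ii)] $\int v^2\mu_0=\int v^2\mu_1\le K\sigma^{-2}$, $\ \int v^4\mu_t\le\sigma^{-3}$, and $\int\psi^2\mu_t\le\sigma^{1-4\alpha}$;
\item[(iii)] $\int\psi\,(\mu_1-\mu_0)\ge2(1-2\delta)\beta\sigma^{-2\alpha}$;
\item[(iv)] $I_t\triangleq\sum_j(m_1(j)-m_0(j))^2/m_t(j)\le R^{10}e^{-\sigma^2/4}$.
\end{enumerate}
\end{lemma}

Given $W\le S\wedge n$, we use the parameters
\begin{equation}\label{eq:par}
\sigma^2=\frac{4\ln W}{1-96\delta},\qquad R=e^{\delta\sigma^2},\qquad k=(S-1)\wedge\Big\lfloor\frac{\delta n\sigma^2}{K}\Big\rfloor,\qquad\Theta=\frac{k}{(n\sigma^2)^\alpha}.
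\end{equation}
Here $k$ is the number of rare symbols and $\Theta$ is the scale of the bias. Asymptotic notation refers to $W\to\infty$ and is uniform over $S,n\ge W$. For large $W$,
\begin{equation}\label{eq:rel}
\sqrt W\,e^{-\sigma^2/8}=R^{-12},\qquad\tfrac12(S\wedge n)\le k\le n\sigma^2\le n^2 .
\end{equation}

\subsection{Lower bounds under a variance constraint}

\begin{proposition}\label{prop}
There is $W_0=W_0(\alpha,\delta)$ such that the following holds for $W_0\le W\le S\wedge n$. Suppose that
\begin{equation}\label{eq:hyp}
\Var_P(T)\le2R^2Wk\,n^{-2\alpha}
\end{equation}
for every $P$ supported on $\{1,\dots,k+1\}$ with $p_1,\dots,p_k\le R^2/n$. Then
\begin{equation}\label{eq:concl}
\sB(T)\ge(1-5\delta)\beta\Theta .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\sB(T)\le\beta\Theta$. Then $|\bE_PT|\le Cn^2$ for all $P$ as in the statement.

\emph{Step 1: Poisson sampling.} Let $\lambda_0=(1+\delta)n$. For $v\in[0,R]^k$ put
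\begin{equation}
\Lambda=\lambda_0+\sum_{i=1}^kv_i^2,\qquad P_v=\Lambda^{-1}(v_1^2,\dots,v_k^2,\lambda_0,0,\dots,0).
\end{equation}
Every $P_v$ satisfies \eqref{eq:hyp}. Draw $N\sim\Poi(\Lambda)$ samples from $P_v$. Apply $T$ to the first $n$ of them if $N\ge n$, and output $0$ otherwise. Since $\Lambda\ge\lambda_0$, the second case has probability at most $e^{-cn}$. It changes the mean by $O(n^2e^{-cn})$ and adds at most $O(n^4e^{-cn})$ to the variance.

The counts $Y_1,\dots,Y_k$ of the first $k$ symbols are independent, with $Y_i\sim\Poi(v_i^2)$. Given $Y$, the remaining count is $\Poi(\lambda_0)$ and the order of the samples is uniform. So the conditional mean of the output is a bounded function $\tilde T(Y)$ that does not depend on $v$. Writing $G(v)=\bE_v\tilde T$, we have, uniformly in $v$,
\begin{equation}\label{eq:step1}
|G(v)-F(P_v)|\le\sB(T)+o(\Theta),\qquad\Var_v(\tilde T)\le V'\triangleq3R^2Wk\,n^{-2\alpha}.
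\end{equation}

\emph{Step 2: the variance under the mixture.} Let $v_1,\dots,v_k$ be i.i.d.\ with density $\mu_t$, and write $\bE_t$ and $\Var_t$ for the joint law of $(v,Y)$. For $v\in(0,R]^k$,
\begin{equation}
\partial_iG(v)=\bE_v\big[\tilde T\cdot2(Y_i-v_i^2)/v_i\big].
\end{equation}
The variables $2(Y_i-v_i^2)/v_i$ are centered and orthogonal, with variance $4$. Bessel's inequality gives $|\nabla G(v)|^2\le4V'$.

For a smooth function $g$ on $[0,R]$, property (i) gives
\begin{equation}
\Var_{\mu_t}(g)\le\frac14(\max g-\min g)^2\le\frac R4\int_0^R(g')^2\le\frac{R^7}{4}\int_0^R(g')^2\mu_t .
\end{equation}
Apply this to each coordinate of $G$ and use (A1). The result is $\Var_t(G(v))\le R^7V'$. Therefore
\begin{equation}\label{eq:step2}
\Var_t(\tilde T)=\bE_t\Var_v(\tilde T)+\Var_t(G(v))\le2R^7V'.
\end{equation}

\emph{Step 3: the mean of the estimator changes little.} Under $\bE_t$ the $Y_i$ are i.i.d.\ with law $m_t$. The score for $t$ is $\sum_i(m_1-m_0)(Y_i)/m_t(Y_i)$, which has mean zero and variance $kI_t$. By the Cauchy--Schwarz inequality, \eqref{eq:step2}, (iv), and \eqref{eq:rel},
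\begin{equation}
\Big|\frac{d}{dt}\bE_t\tilde T\Big|\le\sqrt{2R^7V'\,kI_t}\le\sqrt6\,kn^{-\alpha}R^{19/2}\sqrt W\,e^{-\sigma^2/8}=\sqrt6\,kn^{-\alpha}R^{-5/2}.
\end{equation}
Hence $|\bE_1\tilde T-\bE_0\tilde T|=o(\Theta)$, and \eqref{eq:step1} gives
\begin{equation}\label{eq:step3}
\bE_1F(P_v)-\bE_0F(P_v)\le2\sB(T)+o(\Theta).
\end{equation}

\emph{Step 4: the mean of the functional changes by about $2\beta\Theta$.} We have
\begin{equation}\label{eq:FPv}
F(P_v)=\Lambda^{-\alpha}\sum_{i=1}^k\psi(v_i)+\Xi(\Lambda),
\end{equation}
where $\Xi(\Lambda)=(\lambda_0/\Lambda)^\alpha$ if $\alpha<1$, and $\Xi(\Lambda)=\ln\Lambda-(\lambda_0\ln\lambda_0)/\Lambda$ if $\alpha=1$. By (ii), the mean $\bar\Lambda$ of $\Lambda$ does not depend on $t$, $\bar\Lambda\le(1+2\delta)n$, and $\Var_t(\Lambda)\le k\sigma^{-3}$.

We replace $\Lambda$ by $\bar\Lambda$ in \eqref{eq:FPv}. Since $|\Xi''|\le C(\ln n)/n^2$ on $[\lambda_0,\infty)$,
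\begin{equation}
|\bE_t\Xi(\Lambda)-\Xi(\bar\Lambda)|\le Ck\sigma^{-3}(\ln n)/n^2=o(\Theta).
\end{equation}
Since $|\Lambda^{-\alpha}-\bar\Lambda^{-\alpha}|\le n^{-1-\alpha}|\Lambda-\bar\Lambda|$, the Cauchy--Schwarz inequality shows that the mean of the first term changes by at most
\begin{equation}
k\,n^{-1-\alpha}\sigma^{1/2-2\alpha}\sqrt{k\sigma^{-3}}=\Theta\frac{\sqrt k}{n\sigma}\le\frac{\Theta}{\sqrt n}.
\end{equation}
Now (iii) yields
\begin{equation}
\bE_1F(P_v)-\bE_0F(P_v)\ge2\,\frac{1-2\delta}{1+2\delta}\,\beta\Theta-o(\Theta)\ge2(1-4\delta)\beta\Theta-o(\Theta).
\end{equation}
Together with \eqref{eq:step3}, this proves \eqref{eq:concl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:W} and \eqref{eq:rel}, $\sV(T)\le V$ implies \eqref{eq:hyp}. For one fixed $\delta$ we have $k\gtrsim S\wedge(n\ln W)$, so \eqref{eq:concl} gives the first claim. If $S\ll n\ln W$, then for each $\delta$ eventually $k=S-1$. Letting $\delta\to0$ in \eqref{eq:concl} gives the second.
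\end{proof}

\subsection{Lower bounds under bounded differences}

Let $\alpha=1$ and $W=M^2$, and let $T$ have sensitivity at most $M/n$. For $P$ as in Proposition~\ref{prop}, two independent samples differ with probability at most $2kR^2/n$. By (A1),
\begin{equation}
\Var_P(T)\le\frac n2\cdot\frac{M^2}{n^2}\cdot\frac{2kR^2}{n}=\frac{R^2Wk}{n^2}.
\end{equation}
Thus \eqref{eq:concl} holds. The lower bounds of Theorem~\ref{thm:sens} follow from it as in the preceding proof.

\subsection{Lower bounds for positive estimators}

Let $\alpha=1$ and $S\ge n^{1/3}$, and use \eqref{eq:par} with $W=(\ln n)^2$. Then $R$ is a fixed positive power of $\ln n$. We prove \eqref{eq:concl} for every positive $T$ and large $n$, with no assumption on the variance. Part 2 of Theorem~\ref{thm:smooth} then follows as above.

Averaging $T$ over permutations of the alphabet does not increase $\sB(T)$. So let $T=\sum_ig(X_i)$ with $g\ge0$, and put $\bar g(p)=\bE g(\Bin(n,p))$. We may assume $\sB(T)\le\beta\Theta\le\beta(1\wedge\frac Sn)$.

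\emph{Step 1: positivity limits the size of $g$.} For $0<p\le1$ let $r=(S-1)\wedge\lfloor1/p\rfloor$, so that $1/r\le2/S+2p$. Consider the distribution with $r$ masses $p$ and one mass $1-rp$. Since $g\ge0$ and $f(1-x)\le x$, we have $r\bar g(p)\le rf(p)+rp+\sB(T)$. Using $f(p)\le p\ln n+1/n$, we get
\begin{equation}\label{eq:gbar}
0\le\bar g(p)\le C(1+np)\frac{\ln n}{n}.
\end{equation}
This extends to $p=0$ by continuity. The law $\Bin(n,j/n)$ has mode $j$ and gives mass at least $1/2$ to $\{0,\dots,2j\}$. Its mass at $j$ is therefore at least $1/(4j+2)$, and \eqref{eq:gbar} gives
\begin{equation}\label{eq:g}
0\le g(j)\le C(1+j)^2\frac{\ln n}{n},\qquad0\le j\le n .
\end{equation}

\emph{Step 2: the priors give nearly the same mean to $g$.} By the Cauchy--Schwarz inequality, (iv), and \eqref{eq:rel},
\begin{equation}
\sum_j|m_1(j)-m_0(j)|\le\sqrt{I_0}\le R^{-7}/\ln n .
\end{equation}
By (A2), replacing $\Poi(v^2)$ by $\Bin(n,v^2/n)$ changes this sum by at most $4R^2/n$. If $X\sim\Bin(n,v^2/n)$ with $v\le R$, the Chernoff bound gives $\bE[(1+X)^2;X>2R^2]\le Ce^{-cR^2}$. Splitting at $j=2R^2$ and using \eqref{eq:g},
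\begin{equation}
\Big|\int\bar g(v^2/n)(\mu_1-\mu_0)\Big|\le\frac{C\ln n}{n}\Big(\frac{R^{-3}}{\ln n}+\frac{R^6}{n}+e^{-cR^2}\Big)=o\Big(\frac1{n\sigma^2}\Big).
\end{equation}
Let $b=\bar g-f$, so that the bias at $P$ is $\sum_ib(p_i)$. Put $b_t=\int b(v^2/n)\mu_t$. By \eqref{eq:scale}, (ii), and (iii),
\begin{equation}\label{eq:bgap}
k(b_0-b_1)\ge2(1-2\delta)\beta\Theta-o(\Theta).
\end{equation}

\emph{Step 3: from priors to distributions.} Let $\bar p=\int(v^2/n)\mu_t$. It does not depend on $t$, and $k\bar p\le\delta$. The point $(\bar p,b_t)$ lies in the convex hull of the curve $\{(p,b(p)):0\le p\le R^2/n\}$. By (A3), $k(\bar p,b_t)$ is a sum of $k$ points of the hull, all but two of which lie on the curve. Move those two vertically onto the curve. For $t\in\{0,1\}$ this gives masses $p^{(t)}_1,\dots,p^{(t)}_k$ with sum $k\bar p$ and, by \eqref{eq:gbar},
\begin{equation}
\Big|\sum_{i=1}^kb(p_i^{(t)})-kb_t\Big|\le\frac{CR^2\ln n}{n}=o(\Theta).
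\end{equation}
The last step uses $k\ge n^{1/3}/2$. Complete both vectors by the same mass $1-k\bar p$ and by zeros. By \eqref{eq:bgap}, the biases at the two distributions differ by at least $2(1-2\delta)\beta\Theta-o(\Theta)$. This proves \eqref{eq:concl}.

\subsection{Proofs of the remaining corollaries}

\emph{Corollary~\ref{cor:entropy}, part 1.} If $S\ll n\ln\ln n$, use \eqref{eq:pseudo} when $S\ge n^{1/3}$ and the MLE otherwise. If $S\gtrsim n\ln\ln n$ along a subsequence, then Theorem~\ref{thm:lower} applies there with $W=(\ln n)^A$ and gives $\sB(T)\gtrsim1$.

\emph{Corollary~\ref{cor:entropy}, part 2.} If $n\ge S^{1+c}$ for a fixed $c\in(0,1]$, apply Theorem~\ref{thm:upper} with $W=S^c$, so that $V\le1/n$, and use \eqref{eq:mle}. Otherwise $\ln n/\ln S\to1$ along a subsequence. There $V=C(\ln S)^2/n$ gives $W\to\infty$ and $\ln W=o(\ln n)$. Theorem~\ref{thm:lower} yields $\sB(T)\gtrsim1\wedge\frac{S}{n\ln W}\gg\frac{S}{n\ln n}$.

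\emph{Corollary~\ref{cor:power}.} Apply Proposition~\ref{prop} with a constant $W\ge A\vee W_0$ large enough for \eqref{eq:rel}, and take $S_0=W$.

\emph{Corollary~\ref{cor:smooth}.} Every entropy estimator has worst case squared error at least $c(\ln S)^2/n$ \cite[Prop.~1]{WY}. For $S\ge n^{1/3}$, combine this with Theorem~\ref{thm:smooth}. For $S<n^{1/3}$, the second term of the claimed rate dominates, and the MLE attains it by \eqref{eq:mle}.

\appendices

\section{Auxiliary results}\label{app:aux}

We use the following classical facts.
\begin{itemize}
\item[(A1)] \emph{Efron--Stein} \cite[Thm.~3.1, Cor.~3.2]{BLM}. For a square integrable function $T$ of $n$ independent variables, $\Var(T)\le\sum_i\bE\Var_i(T)=\frac12\sum_i\bE(T-T_i')^2$. Here $\Var_i$ is the variance over the $i$th variable, and $T_i'$ is $T$ with that variable resampled. Sensitivity at most $c$ implies $\Var(T)\le nc^2/4$.
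\item[(A2)] \emph{Poisson approximation}~\cite{BH}. The total variation distance between $\Bin(n,p)$ and $\Poi(np)$ is at most $p$.
\item[(A3)] \emph{Shapley--Folkman}~\cite{Starr}. A sum of $k$ points of the convex hull of $\mathcal C\subset\bR^2$ can be rewritten as such a sum in which at most two points lie outside $\mathcal C$.
\item[(A4)] \emph{Paley--Wiener--Schwartz} \cite[Thm.~7.3.1]{Hor}. An even real tempered distribution has Fourier transform supported in $[-s,s]$ if and only if it is given by a function in $\cE_s$. Our convention is $\hat\phi(\xi)=\int\phi(v)e^{-i\xi v}dv$.
\item[(A5)] \emph{Phragm\'en--Lindel\"of.} A function that is analytic in a quadrant, continuous on its closure, $O(e^{C|w|})$ there, and bounded on the boundary is bounded in the quadrant.
\item[(A6)] \emph{Bernstein's ellipse bound} \cite[Thm.~8.2]{Tref}. Let an entire function be bounded by $A$ on the ellipse with foci $\pm1$ and semiaxes $\cosh y$, $\sinh y$. Then its Chebyshev partial sum of degree $\ell$ has error at most $2Ae^{-\ell y}/(e^y-1)$ on $[-1,1]$.
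\end{itemize}

\section{Proofs of main lemmas}

\subsection{Proof of Lemma~\ref{lem:var}}

We may assume $0<p_i<1$ for all $i$. Let $\xi_i(z)=(\mathbf 1\{z=i\}-p_i)/\sqrt{p_i(1-p_i)}$ and $\Sigma_{ij}=\bE\,\xi_i(Z_1)\xi_j(Z_1)$. For real $a_1,\dots,a_S$,
\begin{equation}
\Var(a_{Z_1})=\sum_{i<j}p_ip_j(a_i-a_j)^2\le2\sum_ia_i^2p_i(1-p_i).
\end{equation}
Thus $2I-\Sigma$ is positive semidefinite. So is $\Sigma$, and $\Sigma_{ii}=1$. By the Schur product theorem, the entrywise powers satisfy $2I-\Sigma^{\circ d}=(2I-\Sigma)\circ\Sigma^{\circ(d-1)}\succeq0$ for $d\ge1$.

Since $u(X_i)$ is a symmetric function of the two-valued variables $\xi_i(Z_1),\dots,\xi_i(Z_n)$, we can write
\begin{equation}
u(X_i)=\sum_{d=0}^nc_{id}e_{id},\qquad e_{id}=\binom nd^{-1/2}\sum_{A\subset\{1,\dots,n\},\,|A|=d}\ \prod_{t\in A}\xi_i(Z_t).
\end{equation}
Independence gives $\bE\,e_{id}e_{jd'}=\mathbf 1\{d=d'\}(\Sigma_{ij})^d$. Hence
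\begin{equation}
\Var\Big(\sum_iu(X_i)\Big)=\sum_{d\ge1}\sum_{i,j}c_{id}c_{jd}(\Sigma_{ij})^d\le2\sum_{d\ge1}\sum_ic_{id}^2=2\sum_i\Var(u(X_i)).
\end{equation}
Finally, $\Var(u(X_i))\le\bE(u(X_i)-u(0))^2\le4\|u\|_\infty^2(1\wedge np_i)$.

\subsection{Proof of Lemma~\ref{lem:beta}}

Fix a real even Schwartz function $\kappa$ such that $\hat\kappa$ is supported in $[-1,1]$ and equals $1$ near $0$. Convolution with $\kappa$ fixes quadratics, so Taylor's theorem gives
\begin{equation}\label{eq:jackson}
\|D-D*\kappa\|_\infty\le C\|D'''\|_\infty\qquad\text{for }D\in C^3(\bR)\text{ with }D'''\text{ bounded}.
\end{equation}
The function $\psi$ is the sum of a bounded function and a function with bounded third derivative. Also $\psi*\kappa\in\cE_1$ by (A4). Thus $\beta<\infty$.

\emph{Part 1.} Let $\mathcal K$ be the space of real Schwartz functions whose Fourier transform vanishes near $[-1,1]$. Put $\beta'=\sup\{\int_\bR\psi\phi:\phi\in\mathcal K,\ \|\phi\|_1\le1\}$. By (A4), $\cE_1$ consists exactly of the even real tempered distributions that annihilate $\mathcal K$. Hence $\beta'\le\beta$, and $\beta'>0$ because $\psi$ is not smooth at $0$.

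By the Hahn--Banach theorem, there is $d\in L^\infty(\bR)$ with $\|d\|_\infty\le\beta'$ such that $\psi-d$ annihilates $\mathcal K$. Replacing $d$ by its even part, we get $\psi-d\in\cE_1$. So $\beta=\beta'$. To obtain $\phi$, take the even part of a near maximizer and normalize it.

\emph{Part 2.} Let $\alpha=1$, and let $q$ be the best approximation of degree $L\ge1$ to $f$ on $[0,1]$. By equioscillation, $q$ interpolates $f$ at $L+1$ distinct points $x_i\in(0,1)$. The interpolation remainder formula gives
\begin{equation}
f(0)-q(0)=\frac{f^{(L+1)}(\zeta)}{(L+1)!}\prod_i(-x_i)\quad\text{for some }\zeta\in(0,1).
\end{equation}
Since $f^{(L+1)}$ has sign $(-1)^L$, it follows that $q(0)>0$.

Let $\chi(s)=(\sin s/s)^2$ and $D(s)=\psi(s)-\chi(s)f(\sin^2s)$. Near $0$, $D$ is an analytic function plus an analytic multiple of $s^4\ln s^2$, so it is $C^3$. The function $\sin^4s\,\ln\sin^2s$ is periodic and $C^3$, and $\psi'''(s)=-4/s$. Hence $D'''$ is bounded on $\bR$. Put $\ell=2L$ and $D_\ell(w)=\ell^2D(w/\ell)$. By \eqref{eq:jackson}, $\|D_\ell*\kappa-D_\ell\|_\infty\le C_0/\ell$ for a constant $C_0$. Define
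\begin{equation}
h_L(w)=\ell^2\chi(w/\ell)\,q(\sin^2(w/\ell))+(D_\ell*\kappa)(w)-w^2\ln\ell^2+C_0/\ell .
\end{equation}
Then $h_L\in\cE_{1+1/L}$. Since $\psi(w)=\ell^2\psi(w/\ell)-w^2\ln\ell^2$, on $\bR$ we have
\begin{equation}
h_L-\psi=\ell^2\chi(w/\ell)\,(q-f)(\sin^2(w/\ell))+(D_\ell*\kappa-D_\ell)+C_0/\ell .
\end{equation}
Thus $h_L(0)\ge0$ and $\|h_L-\psi\|_\infty\le4L^2E_L+C_0/L$. With $s=1+1/L$, the function $s^2h_L(w/s)-w^2\ln s^2$ lies in $\cE_1$, is nonnegative at $0$, and has error at most $s^2(4L^2E_L+C_0/L)$. Both claims therefore follow once we show that $\limsup4L^2E_L\le\beta$.

Let $h\in\cE_1$ and $0<\theta<1$, and choose $y>0$ with $\theta\sinh y<y$. By (A6), $w\mapsto h(\theta\ell w)$ is within $C\ell^Ce^{\ell(\theta\sinh y-y)}=o(1)$ of an even polynomial of degree $\ell$ on $[-1,1]$. Substituting $x=w^2$ and using \eqref{eq:scale} gives $(\theta\ell)^2E_L\le\|\psi-h\|_\infty+o(1)$. Now let $\theta\to1$ and take the infimum over $h$.

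\subsection{Proof of Lemma~\ref{lem:u}}

Extend $f$ by the principal branch. Then $d=h-\psi$ is analytic for $\mathrm{Re}\,w>0$ and continuous up to the imaginary axis. Let $s=1+\delta/3$. The function $d(w)e^{isw}$ is bounded on the positive real and positive imaginary axes. By (A5) and conjugate symmetry,
\begin{equation}\label{eq:PL}
|d(w)|\le Ce^{s|\mathrm{Im}\,w|},\qquad\mathrm{Re}\,w\ge0 .
\end{equation}
Put $\Phi(z)=f(z)+\sigma^{-2\alpha}d(\sigma\sqrt z)$. By \eqref{eq:scale}, $\Phi(z)$ equals $\sigma^{-2\alpha}h(\sigma\sqrt z)$ plus a multiple of $z$. It is entire because $h$ is even. Define $u$ by
\begin{equation}
e^z\Phi(z)=\sum_{j\ge0}(f(j)+u(j))\frac{z^j}{j!}.
\end{equation}
Then $\bE(f+u)(\Poi(\lambda))=\Phi(\lambda)$. This gives the claims on $\varepsilon(u)$ and $u(0)$.

Let $j\ge1$. The coefficient of $z^j/j!$ in $e^z[f(j)+f'(j)(z-j)]$ is $f(j)$. Cauchy's formula on $z=je^{i\theta}$ therefore gives
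\begin{equation}
u(j)=\frac{j!}{2\pi j^j}\int_{-\pi}^\pi e^{z-ij\theta}\big[\Phi(z)-f(j)-f'(j)(z-j)\big]\,d\theta .
\end{equation}
Put $y=\mathrm{Im}\sqrt z=\sqrt j\sin(\theta/2)$ and $\tau=s\sigma$. Then $|e^z|=e^{j-2y^2}$ and
\begin{equation}
|f(z)-f(j)-f'(j)(z-j)|\le Cj^\alpha\theta^2\le Cy^2 .
\end{equation}
With \eqref{eq:PL}, the bracket has modulus at most $Ce^{\tau|y|}$. Since $j!\,e^j/j^j\le e\sqrt j$,
\begin{equation}
|u(j)|\le Ce^{\tau^2/8}J,\qquad J=\sqrt j\int_0^\pi e^{-2(y-\tau/4)^2}d\theta .
\end{equation}
If $j\le\tau^2$, then $J\le\pi\tau$. Suppose $j>\tau^2$. For $\theta\le2\pi/3$ we have $dy/d\theta\ge\sqrt j/4$, so this range contributes at most $4\sqrt{\pi/2}$ to $J$. For $\theta>2\pi/3$ we have $y-\tau/4\ge\sqrt j/2$, so that range contributes at most $\pi\sqrt j\,e^{-j/2}$. Hence $\|u\|_\infty\le C\tau e^{\tau^2/8}$. The lemma follows because $s^2<1+\delta$.

\subsection{Proof of Lemma~\ref{lem:transfer}}

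By \eqref{eq:scale}, the bias of $T_u$ at $P$ is
\begin{equation}
n^{-\alpha}\sum_i\big[\bE(f+u)(\Bin(n,p_i))-f(np_i)\big].
\end{equation}
We replace each $\Bin(n,p)$ by $\Poi(np)$. By (A2), the mean of $u$ changes by at most $2p\|u\|_\infty$. As $\sum_ip_i=1$, it suffices to show that the mean of $f$ changes by at most $2p$.

Replace the $n$ Bernoulli summands by $\Poi(p)$ variables one at a time. At a given step, let $Y$ be the sum of the other $n-1$ summands. For all $j\ge0$ we have $|f(j+2)-2f(j+1)+f(j)|\le2/(j+1)$. So for integers $r\ge0$,
\begin{equation}
\big|f(Y+r)-f(Y)-r(f(Y+1)-f(Y))\big|\le\frac{r(r-1)}{Y+1}.
\end{equation}
The two laws of the summand $r$ have the same mean. The mean of $r(r-1)$ is $0$ under one and $p^2$ under the other. Also, for $p>0$,
\begin{equation}
\bE\frac1{Y+1}=\int_0^1\bE x^Y\,dx\le\int_0^1e^{-(n-1)p(1-x)}dx\le\frac1{(n-1)p}.
\end{equation}
Each step thus changes the mean by at most $p/(n-1)$, and the total is at most $2p$.

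\subsection{Proof of Lemma~\ref{lem:prior}}

Call a quantity \emph{negligible} if it is $O(R^{-A})$ for every fixed $A$. Since $e^{-\sigma^2}=R^{-1/\delta}$, a negligible quantity is $o(e^{-\sigma^2})$.

Take $\phi$ from Lemma~\ref{lem:beta} and put $\phi_\sigma(v)=\sigma\phi(\sigma v)$. Since $\phi$ is even and $\hat\phi$ vanishes near $0$, we have $\int_0^\infty\phi_\sigma=\int_0^\infty v^2\phi_\sigma=0$. Because $\phi$ is a Schwartz function, the same integrals over $[0,R]$ are negligible. Hence the orthogonal projection of $\phi_\sigma$ onto $\mathrm{span}\{1,v^2\}$ in $L^2[0,R]$ is uniformly negligible on $[0,R]$. Let $\rho$ be $\phi_\sigma$ minus this projection on $[0,R]$, and zero beyond $R$. Then
\begin{equation}\label{eq:rho}
\int\rho=\int v^2\rho=0,\qquad\int_0^\infty(1+v)^6|\rho-\phi_\sigma|\ \text{ is negligible}.
\end{equation}
On $[0,R]$ define
\begin{equation}
\mu_1=R^{-6}+c_\sigma\rho^+,\qquad\mu_0=R^{-6}+c_\sigma\rho^-,\qquad c_\sigma=\frac{1-R^{-5}}{\int\rho^+}\to2 .
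\end{equation}
These are probability densities with equal second moments, and (i) holds.

The integrals of $v^2$, $v^4$, and $\psi^2$ against $|\phi_\sigma|$ are $O(\sigma^{-2})$, $O(\sigma^{-4})$, and $O(\sigma^{-4\alpha}\ln^2\sigma)$. The constant $R^{-6}$ contributes $O(R^{-1}\ln^2R)$ to each. This proves (ii). By \eqref{eq:scale}, $\int_0^\infty\psi\phi_\sigma=\sigma^{-2\alpha}\int_0^\infty\psi\phi$, and (iii) follows.

For (iv), let $\gamma_j(w)=\pi_j(w^2)$. For real $v$ and $y$,
\begin{equation}
|\gamma_j(v+iy)|=e^{2y^2}\pi_j(v^2+y^2),\qquad\int_\bR\pi_j(v^2+y^2)\,dv=\int_0^\infty\frac{\pi_j(x+y^2)}{\sqrt x}\,dx\le3 .
\end{equation}
The last bound uses $\pi_j\le1$ for $x\le1$, and $\int_0^\infty\pi_j=1$ for $x>1$. Shift the contour of the Fourier integral to $\mathrm{Im}\,w=-\xi/4$. This gives $|\hat\gamma_j(\xi)|\le3e^{-\xi^2/8}$ for all $j$, a form of the classical uniform bound on Hermite functions. The transform of $\phi_\sigma$ is bounded by $2$ and vanishes for $|\xi|\le\sigma$. By Parseval's identity,
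\begin{equation}
\Big|\int_0^\infty\gamma_j\phi_\sigma\Big|\le C\int_\sigma^\infty e^{-\xi^2/8}d\xi\le\frac C\sigma e^{-\sigma^2/8}.
\end{equation}
Put $\Delta_j=m_1(j)-m_0(j)=c_\sigma\int\gamma_j\rho$. By \eqref{eq:rho}, for large $\sigma$ we have $|\Delta_j|\le e^{-\sigma^2/8}$ for all $j$.

First let $j\le R^2/4$. The function $\pi_j$ is a probability density on $(0,\infty)$ with mean $j+1\le R^2/2$. By (i) and Markov's inequality,
\begin{equation}
m_t(j)\ge\frac{R^{-6}}{2R}\int_0^{R^2}\pi_j(\lambda)\,d\lambda\ge\frac{R^{-7}}4 .
\end{equation}
These $j$ contribute at most $2R^9e^{-\sigma^2/4}$ to $I_t$.

For the other $j$, note that $|\mu_1-\mu_0|\le C\sigma\le R^7\mu_t$, so $|\Delta_j|\le R^7m_t(j)$. They contribute at most
\begin{equation}
R^7\sum_{j>R^2/4}|\Delta_j|\le c_\sigma R^7\int_0^R\bP\big(\Poi(v^2)>R^2/4\big)\,|\rho(v)|\,dv .
\end{equation}
The range $v\le R/4$ is negligible by the Chernoff bound. The range $v>R/4$ is negligible by \eqref{eq:rho} and the decay of $\phi$. This proves (iv).

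\end{document}
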